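# A Short Proof of Conditional Strong Independence Screening for Non-Euclidean Responses: Corrected Conditions and Sharper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genetic studies of brain shape screen thousands of predictors against a metric-valued response while adjusting for covariates such as age. Gao, Zhu, Hu, Pan and Wang (2025) proposed the procedure COME-CSIS for this task and stated a strong screening theorem for it. As printed, that theorem is false. This note corrects its hypotheses and gives a short proof of its conclusions, for the same estimator and with a sharper tail bound. The proof rests on the bounded differences inequality. It uses no truncation, U-statistic theory, density estimation or geometry of the response space. Counterexamples show why the corrections are needed.

**Keywords:** Bounded differences, conditional metric dependence, non-Euclidean response, strong screening property.

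## 1. Introduction

Many phenotypes in imaging genetics are points of a metric space. The outline of the corpus callosum is an example. To find genetic variants associated with it, one must rank a very large number of predictors while allowing for age and disease status. A useful guarantee for such a ranking is the strong screening property: with probability tending to one, the selected predictors are exactly the relevant ones.

Fan and Lv (2008) introduced screening by marginal utilities, and Barut, Fan and Verhasselt (2016) gave a conditional version. Li, Zhong and Zhu (2012) removed the regression model by using distance correlation, and Wen et al. (2018) adjusted that method for confounders. Pan et al. (2019) treated metric-valued responses by ball correlation. Gao et al. (2025) combined the last two directions in COME-CSIS. Their main result, Theorem 3, asserts its strong screening property.

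The established route to such results is that of Li, Zhong and Zhu (2012). One passes to U-statistics, truncates their kernels, applies Hoeffding's blocking argument, and combines the bounds for numerator and denominator. Conditioning adds a random density estimate. This is handled by bounding the density below (Derumigny, 2019) or by reweighting the statistic (Banerjee, Bhattacharya and Ghosh, 2024). The proof of Gao et al. is in a supplement that I have not seen. My comparison is therefore with this route, whose truncation exponent and two-term bound reappear in their statement.

This note gives a proof that avoids those steps. **It does not prove the printed statement, because that statement is false.** Section 4 gives a fixed distribution that satisfies all its hypotheses and violates its conclusions for every bandwidth and positive threshold. I prove the conclusions after correcting the conditions on the kernel, smoothness, denominators, bandwidth and threshold. Three other printed conditions are dropped, and the permitted growth exponent of $\log p$ is at least tripled.

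The idea is to concentrate the average of the local correlations directly. An observation can dominate one sparse window, but its total weight over all windows is bounded. A single quadratic bound on the correlation ratio then lets the bounded differences inequality of McDiarmid (1989) do the rest. Bounds on total weight go back to Stone (1977), and the argument used here is a version of the covering lemma of Devroye and Krzyżak (1989). Azadkia and Chatterjee (2021) and Huang, Deb and Sen (2022) use bounded differences in a similar way for variable selection with nearest neighbours.

Section 2 fixes notation and the problem. Section 3 defines the procedure and states the results. Section 4 contains the counterexamples, and Section 5 concludes. The results of Section 3 are proved in Supplement A, which does not depend on Section 4.

## 2. Preliminaries

### 2.1. Notations

Let $X_1,\ldots,X_p$ be Euclidean predictors, let $Y$ take values in a Polish metric space $(\mathcal Y,\rho)$, and let $Z\in\mathbb R^{d_z}$. We observe $n$ independent copies $(X_{1i},\ldots,X_{pi},Y_i,Z_i)$. The law and $p$ may depend on $n$, while $d_z$ is fixed.

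When one predictor $X_r$ is under discussion, write $X=X_r$ and $\xi_i=(X_{ri},Y_i)$. Let $\theta_z$ be the conditional law of $(X,Y)$ given $Z=z$, where $z$ ranges over a set of full probability. Norms of vectors are Euclidean.

Let $\bar B(x_1,x_2)$ be the closed ball with centre $x_1$ and radius equal to the distance from $x_1$ to $x_2$. For six points $(x_k,y_k)$, put
$$
\delta^X_k=I\{x_k\in\bar B(x_1,x_2)\},\qquad 
\eta^X=\tfrac12(\delta^X_3-\delta^X_6)(\delta^X_4-\delta^X_5),
$$
and define $\eta^Y$ in the same way. This is the kernel of Pan et al. (2020) and Gao et al. (2025), in factored form. Set
$$
\zeta=\big(\eta^X\eta^Y,\ (\eta^X)^2,\ (\eta^Y)^2\big),\qquad 
m(z_1,\ldots,z_6)=\int\zeta\;d(\theta_{z_1}\otimes\cdots\otimes\theta_{z_6}).
$$
Then $\|\zeta\|\le 1/2$. The coordinates of $m$ are written $m^{XY},m^{XX},m^{YY}$.

### 2.2. Problem formulation

The inactive set $\mathcal I$ consists of those $r$ for which $X_r$ and $Y$ are conditionally independent given $Z$. The task is to recover its complement, the active set $\mathcal A$, when $p$ is much larger than $n$.

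## 3. Methods

### 3.1. Conditional metric dependence (COME)

The population measure and its estimator come from one functional, evaluated at different laws.

**Definition 1.** For a law $\theta$ of $(X,Y)$, let
$$
W(\theta)=(W^{XY},W^{XX},W^{YY})(\theta)=\int\zeta\,d\theta^{\otimes6}.
$$
Let $g(s_1,s_2,s_3)=s_1/\sqrt{s_2s_3}$ if $s_2s_3>0$, and $0$ otherwise. The global conditional ball correlation of $X_r$ and $Y$ is $\tau_r=E\,g(W(\theta_Z))$.

The following standard facts identify $W^{XY}$ with the squared ball covariance (Pan et al., 2020). They are the only properties of balls that the proof uses.

**Lemma 1.** *For every law $\theta$, with $A=\bar B(x_1,x_2)$ and $B=\bar B(y_1,y_2)$,*
$$
W^{XY}(\theta)=\iint \operatorname{Cov}_\theta\{I_A(X),I_B(Y)\}^2\,\theta(dx_1,dy_1)\,\theta(dx_2,dy_2). \tag{1}
$$
*Moreover:*

*(i) $0\le g(W(\theta))\le1$, and $g(W(\theta))=0$ if $\theta$ is a product law.*

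*(ii) If the law of $X$ gives every sphere mass zero, then $W^{XX}(\theta)=1/30$. The same holds for $Y$.*

For estimation, take a kernel $K$ and an invertible bandwidth matrix $H$ with operator norm $h$. Define
$$
T_i=H^{-1}Z_i,\qquad w_{ui}=\frac{K(T_u-T_i)}{\sum_{j=1}^nK(T_u-T_j)}.
$$
Let $\hat\theta_u$ put mass $w_{ui}$ on $\xi_i$. The estimator of Gao et al. is exactly
$$
\hat\tau_r=\frac1n\sum_{u=1}^n g(W(\hat\theta_u)). \tag{2}
$$

### 3.2. COME based conditional strong independence screening

COME-CSIS selects $\hat{\mathcal M}=\{r:\hat\tau_r>\lambda_n\}$ for a threshold $\lambda_n$, denoted $\tau_n$ by Gao et al. A variant keeps the $d_n$ largest scores. Fix $0\le\kappa<1/2$. The printed conditions are, in brief:

- **(C1)** The conditional laws are mixtures of discrete and suitably continuous laws.
- **(C2)** The metric $\rho$ is directionally limited.
- **(C3)** $K$ is nonnegative and bounded, and $h=O(n^{-\kappa/(2d_z)})$.
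- **(C4)** $m^{XY}$ is Lipschitz in its first argument, uniformly in $r$.
- **(C5)** The kernel-weighted distance from $Z$ to each support point has a finite exponential moment.
- **(C6)** $\min_{r\in\mathcal A}\tau_r\ge2cn^{-\kappa}$ for some $c>0$.

For $0<\gamma<1/2-\kappa$ and suitable positive constants, put
$$
q_n=e^{-c_1n^{1-2(\gamma+\kappa)}}+n^6e^{-c_2n^\gamma},\qquad q_n'=q_n+e^{-c_3n^{1-2\kappa}}.
$$
The printed theorem asserts, under (C1)–(C5), that
$$
P\big(\max_r|\hat\tau_r-\tau_r|\ge cn^{-\kappa}\big)\le pq_n+o(1). \tag{3}
$$
Under (C6) as well, it asserts for every $\lambda_n\in(0,2cn^{\kappa})$ that
$$
P(\mathcal A\subseteq\hat{\mathcal M})\ge1-|\mathcal A|q_n'+o(1), \tag{4}
$$
$$
P(\hat{\mathcal M}\subseteq\mathcal A)\ge1-d_nq_n'+o(1), \tag{5}
$$
and that $P(\hat{\mathcal M}=\mathcal A)\to1$ if $\log p=o(n^{\min\{1-2(\gamma+\kappa),\gamma\}})$.

I keep (C6) and replace (C1)–(C5) by the conditions below. The constants $a\in(0,1]$, $L>0$ and $v\in(0,1/30]$ do not depend on $n$ or $r$. Partition $\mathbb R^{d_z}$ into a grid of half-open cubes of diameter $a$. Let $N$ be the number of cubes containing at least one $T_i$, and put
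$$
b_n=h+\frac{EN}{n}.
$$

- **(A1)** $aI(\|t\|\le a)\le K(t)\le a^{-1}(1+\|t\|)^{-d_z-1-a}$ for all $t$.
- **(A2)** For every predictor, $m^{XY}$ is $L$-Lipschitz in each of its six arguments.
- **(A3)** Each $U\in\{X_1,\ldots,X_p,Y\}$ satisfies one of the following:
  - (a) For every $z$, the conditional law of $U$ gives all spheres mass zero.
  - (b) $m^{UU}$ is $L$-Lipschitz in each argument, and $W^{UU}(\theta_z)\ge v$ for every $z$.
- **(A4)** $b_n=o(n^{-\kappa})$.

Condition (A1) holds for the rectangular, Epanechnikov and Gaussian kernels. Condition (A2) appears to be the intended meaning of (C4), which Gao et al. explain by boundedness of all first partial derivatives. Condition (A3) controls the denominators, on which the printed theorem places no condition. It is automatic when distances have continuous conditional distributions.

Condition (A4) corrects the bandwidth. If $Z$ lies in a fixed bounded set and $H=hI$ with $h\le1$, then $N=O(h^{-d_z})$. So (A4) follows from
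$$
h+\frac1{nh^{d_z}}=o(n^{-\kappa}), \tag{6}
$$
which can be met whenever $\kappa<1/(d_z+1)$. Section 4.2 shows that (6) cannot be weakened over this class. For bounded age together with a binary disease status, $N=O(1/h)$, and every $\kappa<1/2$ is covered.

The screening theorem follows from one finite-sample inequality, valid for every bandwidth and every law of $Z$.

**Theorem 1.** *Under (A1)–(A3), there is a constant $C=C(a,L,v,d_z)$ such that, for all $n$, $r$ and $t>0$,*
$$
P\big(|\hat\tau_r-\tau_r|\ge Cb_n+t\big)\le4\exp(-nt^2/C).
$$

**Theorem 2 (Strong screening property of COME-CSIS).** *Assume (A1)–(A4) and fix $\varepsilon>0$. There is $c_0>0$ such that, with $e_n=\exp(-c_0n^{1-2\kappa})$ and for all large $n$,*
$$
P\big(\max_r|\hat\tau_r-\tau_r|\ge\varepsilon n^{-\kappa}\big)\le pe_n.
$$
*If (C6) also holds and $\varepsilon n^{-\kappa}\le\lambda_n\le(2c-\varepsilon)n^{-\kappa}$, then*
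$$
P(\mathcal A\subseteq\hat{\mathcal M})\ge1-|\mathcal A|e_n,\qquad 
P(\hat{\mathcal M}\subseteq\mathcal A)\ge1-|\mathcal I|e_n.
$$
*If in addition $\log p=o(n^{1-2\kappa})$, then $P(\hat{\mathcal M}=\mathcal A)\to1$, and almost surely $\hat{\mathcal M}=\mathcal A$ for all large $n$. This last conclusion also holds for the rule that keeps the $d_n=|\mathcal A|$ largest scores.*

Taking $c_1=c_0$ gives $e_n\le q_n$. Theorem 2 therefore yields (3) and (4) for every $\gamma$, without the $n^6$ and $o(1)$ terms. It yields (5) whenever $\log p=o(n^{1-2\kappa})$, since then $|\mathcal I|e_n=o(1)$. With no restriction on $p$, (5) is false (Section 4.2). Finally, the printed growth exponent $\min\{1-2(\gamma+\kappa),\gamma\}$ is at most $(1-2\kappa)/3$, whereas Theorem 2 allows $1-2\kappa$.

## 4. Counterexamples

Unless stated otherwise, $p=1$, $H=hI$, and $K$ is the indicator of $[-1,1]^{d_z}$. Every model has real $Y$, bounded $Z$, and conditional laws that are discrete or have continuous densities. Thus (C1), (C2) and (C5) hold.

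For a binary variable, a ball contains both values unless its two defining points coincide. If $X$ and $Y$ are nonconstant and binary, and primes denote an independent copy, (1) gives
$$
g(W(\theta))=\frac{P(X=X',\,Y=Y')}{\sqrt{P(X=X')P(Y=Y')}}\operatorname{Corr}(X,Y)^2\ \ge\ \tfrac14\operatorname{Corr}(X,Y)^2. \tag{7}
$$
Undefined correlations are taken to be zero. In the binary case $m$ is multilinear in the conditional cell probabilities, so it is Lipschitz whenever they are.

### 4.1. Conditions on the distribution

**Model (1.a): small denominators.** Let $Z$ be uniform on $(0,1)$. Given $Z=z$, let $Y,\omega_1,\omega_2,\ldots$ be independent Bernoulli variables, where $Y$ has mean $q=e^{-1/z}$ and $\omega_r$ has mean $\beta_r=(1-rz)_+$. Put $X_r=Y\omega_r$ and $p=\lceil2\log n\rceil$, and take any $\kappa\in(0,1/2)$.

The cell probabilities are Lipschitz uniformly in $r$, because $|(q\beta_r)'|\le|q'|+re^{-r}$ almost everywhere. So (C4) holds in all six arguments. The squared conditional correlation is $\beta_r(1-q)/(1-q\beta_r)\ge\beta_r/2$. By (7), $\tau_r\ge1/(16r)$, so (C6) holds for large $n$.

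However, $P(X_p=1)\le e^{-p}\le n^{-2}$. With probability at least $1-1/n$, every observed value of $X_p$ is zero, and then $\hat\tau_p=0$. Hence **(3), (4) and strong screening consistency all fail**, for every kernel, bandwidth and positive threshold. The lower bound in (A3)(b) cannot be omitted.

**Model (1.b): discontinuous denominators.** Let $Z$ be uniform on $(0,1)$, and let $Y$ and $\omega$ be fair coins, all three independent. Put $X=Y$ if $\omega=0$, and $X=3+Z$ otherwise.

The law of $Y$ does not depend on $z$, and the conditional covariance in (1) equals $\frac12\operatorname{Cov}\{I_A(Y),I_B(Y)\}$. This depends only on which of $0,1$ lie in the balls, and that is unaffected by $z_1,z_2$. So $m^{XY}$ is a positive constant. Both denominators are also positive and constant in $z$.

Now pool the conditional laws over an interval. Recall that $W^{XX}=E\{F^2(1-F)^2\}$, where $F$ is the mass of $\bar B(X,X')$. Pooling changes $F$ on just two events, each of probability $1/4$:

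- If $X\le1$ and $X'\ge3$, then $F$ changes from $1$ to a uniform variable on $(1/2,1)$.
- If $X,X'\ge3$, then $F$ changes from $1/2$ to a uniform variable on $(0,1/2)$.

Thus $W^{XX}$ increases by $(2/30-1/16)/4=1/960$, however short the interval is. Given a window and its membership, the observations other than its centre are independent draws from the pooled law. If $nh\to\infty$, the law of large numbers for bounded V-statistics shows that $\hat\tau$ converges in probability to a constant smaller than $\tau$. The Lipschitz part of (A3)(b) cannot be omitted.

**Model (1.c): smoothness in one argument only.** Let $Z$ be uniform on $\{0,h\}$. Put $X=3Z/h+V$ and $Y=3Z/h+V'$, where $Z,V,V'$ are independent and $V,V'$ have the Beta$(2,2)$ law. Then $\tau=0$ and (A3)(a) holds.

A ball determined by two points of one cluster misses the other cluster. A ball determined by points of different clusters covers the cluster of its centre. In either case, the absolute difference of its two conditional masses is uniform on $(0,1)$. Hence
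$$
m^{XY}=\tfrac1{36}\,I(z_3\ne z_6)\,I(z_4\ne z_5),
$$
which does not depend on $z_1$. So (C4) holds literally. But all weights equal $1/n$, and $\hat\tau\to30/144$ in probability. Thus (A2) cannot be replaced by (C4).

### 4.2. Bandwidth and threshold

The next three models satisfy (A1)–(A3). Assume $h\to0$.

**Model (2.a): wide windows.** Let $Z$ be uniform on the points $-h,0,h$ of the first coordinate axis. Given $Z$, let $X,Y$ be fair coins with correlation $1/2+\|Z\|$. By (7), fair coins with correlation $t$ have ball correlation $\phi(t)=t^2(1+t^2)/2$. The estimator is a smooth function of twelve cell frequencies, so
$$
\tau=\tfrac23\phi(\tfrac12+h)+\tfrac13\phi(\tfrac12),\qquad
\hat\tau=\tfrac23\phi(\tfrac12+\tfrac h2)+\tfrac13\phi(\tfrac12+\tfrac{2h}3)+O_P(n^{-1/2}).
$$
Therefore $\hat\tau-\tau=-h/12+O(h^2)+O_P(n^{-1/2})$.

**Model (2.b): narrow windows.** Let $Z$ be uniform on $M=\min(n,\lfloor h^{-d_z}\rfloor)$ points of a grid of mesh $2h$ in $[-1,1]^{d_z}$. Let $X,Y$ be fair coins, independent of each other and of $Z$. Then $\tau=0$.

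If stratum $j$ has size $n_j$ and sample correlation $\hat\rho_j$, (7) gives $4n\hat\tau\ge\sum_jn_j\hat\rho_j^2$. Given $n_j=k\ge2$, the event $k\hat\rho_j^2\ge1$ has positive probability, with a positive limit as $k\to\infty$ by the central limit theorem. Also $P(n_j\ge2)$ is bounded away from zero, since $M\le n$.

The number $J$ of strata with $n_j\hat\rho_j^2\ge1$ therefore has $EJ\ge\alpha M$ for an absolute constant $\alpha>0$. As $J\le M$, this gives $P(J\ge\alpha M/2)\ge\alpha/2$, and so
$$
P\{\hat\tau\ge\alpha M/(8n)\}\ge\alpha/2.
$$

Consider all sequences of laws satisfying (A2) and (A3) with $Z\in[-1,1]^{d_z}$. These two models and Theorem 1 show that **(6) is necessary and sufficient** for $\hat\tau-\tau=o_P(n^{-\kappa})$ to hold throughout that class.

**Model (2.c): the printed bandwidth with a fixed smooth law.** Let $Z$ be uniform on $[0,1]^3$. Given $Z$, let $X,Y$ be independent Bernoulli variables with mean $(1+Z^{(1)})/3$. Take $\kappa>0$ and $h=n^{-\kappa/6}$, as in (C3).

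Each window is a box with sides at least $h$. It has probability at least $h^3$, and within it $\operatorname{Cov}(X,Y)\ge h^2/108$. Apply (S.1) below, given $Z_u$, to the sample means of $1,X,Y,XY$ multiplied by the indicator of window $u$. By a union bound, their largest error is $O_P(\sqrt{\log n/n})=o_P(h^5)$.

With probability tending to one, every window therefore has sample covariance at least $h^2/200$. Then (7) gives $\hat\tau\ge10^{-4}n^{-2\kappa/3}$. This inactive predictor is selected at every threshold of order $n^{-\kappa}$.

**The remaining changes.** The kernel $K\equiv1$ satisfies (C3) but ignores $Z$, so some decay is needed. The printed threshold range, presumably a misprint for $(0,2cn^{-\kappa})$, allows $\lambda_n\ge1$, which selects nothing. Both ranges allow $\lambda_n=n^{-2}$. By the argument for Model (2.b) with $M=1$, that threshold selects an independent coin with probability bounded away from zero.

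Finally, let $Z$ be constant, and let $Y$ and $p=3^n$ predictors be independent fair coins. With probability tending to one, some predictor reproduces the sample of $Y$ and has score $1$. So (5) fails for $d_n\le n$ and $\lambda_n<1$.

## 5. Conclusion and Discussion

Under corrected conditions, COME-CSIS has the strong screening property with error probability at most $p\exp(-c_0n^{1-2\kappa})$. The conditioning variable need not have a density, and no window is required to be well populated.

The geometric conditions (C1) and (C2) play no part. They serve to show that zero ball correlation implies conditional independence. Screening needs only the easy reverse implication, because (C6) already separates the active predictors from zero.

Two limitations remain. Condition (A3) excludes predictors that become nearly constant, such as very rare variants. Also, the sharpness of (6) is a worst-case statement over Lipschitz laws that may vary with $n$. Smoother fixed laws may allow wider bandwidths, although Model (2.c) shows that the printed choice can still be too wide.

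## Supplement A: Technical proofs

We use the bounded differences inequality (McDiarmid, 1989). Let $F$ be a measurable real function of independent random elements. If changing the $i$th element changes $F$ by at most $\Delta_i$, then for $t>0$,
$$
P(F-EF\ge t)\le\exp\Big(-2t^2\Big/\sum_i\Delta_i^2\Big). \tag{S.1}
$$
Applying this to $\pm F$ and integrating gives $\operatorname{Var}F\le\sum_i\Delta_i^2$.

### Proof of Lemma 1

Fix the first two points. Then $\eta^X\eta^Y$ is the product of
$$
\tfrac12(\delta^X_3-\delta^X_6)(\delta^Y_3-\delta^Y_6)\quad\text{and}\quad\tfrac12(\delta^X_4-\delta^X_5)(\delta^Y_4-\delta^Y_5).
$$
These factors are independent, and each has mean $\operatorname{Cov}_\theta\{I_A(X),I_B(Y)\}$. This proves (1). In the same way, $W^{XX}$ and $W^{YY}$ are the integrals of the squared variances of the two indicators. Part (i) follows by Cauchy–Schwarz, applied first to the covariance and then to the integral.

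In (ii), the distance from $x_1$ to $X$ has a continuous distribution function. So the mass of $A$ is uniform on $(0,1)$ when $x_2$ is drawn from the law of $X$. Hence $W^{XX}=\int_0^1t^2(1-t)^2\,dt=1/30$. $\square$

### Proof of Theorem 1

Fix $r$. Constants depend only on $a,L,v,d_z$, and $C$ may change from line to line. Write $E_Z$ for expectation given $Z_1,\ldots,Z_n$. Under this conditioning the weights are fixed, and the $\xi_i$ are independent with laws $\theta_{Z_i}$. Put
$$
W_u=W(\theta_{Z_u}),\qquad D_u=W(\hat\theta_u)-W_u,
$$
and note that $\|D_u\|\le1$.

**Step 1: the weights.** Suppose $T_u$ lies in a grid cube $Q$ containing $n_Q$ of the points $T_j$. By (A1), the denominator of $w_{ui}$ is at least $an_Q$, so
$$
w_{ui}\le a^{-2}n_Q^{-1}(1+\|T_u-T_i\|)^{-d_z-1-a}.
$$
Summing over the $u$ in one cube cancels the factor $n_Q^{-1}$. Therefore
$$
\sum_{u,i}w_{ui}^2\le\sum_u\max_iw_{ui}\le a^{-2}N, \tag{S.2}
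$$
and, for every $i$,
$$
\sum_uw_{ui}(1+\|T_u-T_i\|)\le a^{-2}\sum_Q\sup_{t\in Q}(1+\|t-T_i\|)^{-d_z-a}\le C. \tag{S.3}
$$
For the last inequality, $1+\|t-T_i\|$ varies by a factor of at most $2$ on a cube. The sum is thus at most a constant times $\int(1+\|t\|)^{-d_z-a}\,dt<\infty$.

**Step 2: the local errors.** The vector $W(\hat\theta_u)$ is the mean of $\zeta(\xi_{i_1},\ldots,\xi_{i_6})$ over six indices drawn independently with probabilities $w_{ui}$. A given index $i$ is drawn with probability at most $6w_{ui}$. Since $\|\zeta\|\le1/2$,
$$
\text{changing }\xi_i\text{ moves }D_u\text{ by at most }6w_{ui}. \tag{S.4}
$$
Each coordinate of $D_u$ thus has conditional variance at most $36\sum_iw_{ui}^2$.

The mean of $m(Z_{i_1},\ldots,Z_{i_6})$ over the same random indices is $W(\bar\theta_u)$, where $\bar\theta_u=\sum_iw_{ui}\theta_{Z_i}$. For distinct indices, $E_Z\zeta(\xi_{i_1},\ldots,\xi_{i_6})=m(Z_{i_1},\ldots,Z_{i_6})$. Two indices coincide with probability at most $15\sum_iw_{ui}^2$. Hence
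$$
\|E_ZW(\hat\theta_u)-W(\bar\theta_u)\|\le15\sum_iw_{ui}^2.
$$

Each coordinate of $W(\bar\theta_u)-W_u$ has absolute value at most $6L\sum_iw_{ui}\|Z_i-Z_u\|$. Under (A2) or (A3)(b), this follows by replacing the six arguments of $m$ by $Z_u$ one at a time. Under (A3)(a) the coordinate is zero by Lemma 1(ii), because the mixture also gives spheres mass zero.

Now $\|Z_i-Z_u\|\le h\|T_u-T_i\|$ and $\|E_ZD_u\|^2\le\|E_ZD_u\|$. Combining these bias and variance bounds with (S.2) and (S.3) gives
$$
\sum_u\big(\|E_ZD_u\|+E_Z\|D_u\|^2\big)
\le C\sum_{u,i}\big(w_{ui}^2+hw_{ui}\|T_u-T_i\|\big)\le C(N+nh). \tag{S.5}
$$

**Step 3: the ratio.** By (A3) and Lemma 1(ii), the last two coordinates of $W_u$ are at least $v$. So the first and second derivatives of $g$ are bounded by $C$ within distance $v/2$ of $W_u$. For every possible sample,
$$
\big|g(W(\hat\theta_u))-g(W_u)-\nabla g(W_u)^\top D_u\big|\le C_1\|D_u\|^2. \tag{S.6}
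$$
If $\|D_u\|\le v/2$, this is Taylor's theorem. Otherwise, Lemma 1(i) bounds the left side by $1+C$, which is at most $4(1+C)v^{-2}\|D_u\|^2$. In particular, (S.6) holds even when an estimated denominator is zero.

**Step 4: concentration.** Fix a sign $\sigma\in\{-1,1\}$ and define
$$
S=\frac1n\sum_u\Big\{\sigma\nabla g(W_u)^\top D_u+C_1\|D_u\|^2\Big\}.
$$
By (S.5), $E_ZS\le C_2(h+N/n)$. Define also
$$
S'=\frac\sigma n\sum_ug(W_u)+\frac{C_2N}n,
$$
so that $ES'=\sigma\tau_r+C_2EN/n$. Averaging (S.6) over $u$ gives
$$
\sigma(\hat\tau_r-\tau_r)\le S+\frac\sigma n\sum_ug(W_u)-\sigma\tau_r
\le C_2b_n+(S-E_ZS)+(S'-ES').
$$

By (S.4), $\|D_u\|\le1$ and (S.3), changing $\xi_i$ moves $S$ by at most $(C/n)\sum_uw_{ui}\le C/n$. The variable $S'$ depends only on $Z_1,\ldots,Z_n$. Changing one of them alters one summand and changes $N$ by at most one, so it moves $S'$ by at most $(1+C_2)/n$.

Apply (S.1) to $S$ conditionally and to $S'$ unconditionally. Each centred term reaches $t/2$ with probability at most $\exp(-nt^2/C)$. Adding over the two terms and the two signs proves the theorem. $\square$

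### Proof of Theorem 2

By (A4), $Cb_n\le\varepsilon n^{-\kappa}/2$ for large $n$. Apply Theorem 1 with $t=\varepsilon n^{-\kappa}/2$, and set $c_0=\varepsilon^2/(8C)$. For large $n$, each event
$$
G_r=\{|\hat\tau_r-\tau_r|\ge\varepsilon n^{-\kappa}\}
$$
has probability at most $4e_n^2\le e_n$. A union bound gives the first assertion.

An active $r$ has $\tau_r\ge\lambda_n+\varepsilon n^{-\kappa}$, so it can be missed only on $G_r$. An inactive $r$ has $\tau_r=0$ by Lemma 1(i), so it can be selected only on $G_r$. Union bounds over $\mathcal A$ and $\mathcal I$ give the two inclusions.

If $\log p=o(n^{1-2\kappa})$, then $\sum_npe_n<\infty$. By the Borel–Cantelli lemma, almost surely no $G_r$ occurs for large $n$. The threshold then separates the active scores from the inactive ones, so both selection rules return $\mathcal A$. $\square$
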